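# The Price of Residency: Minimax Regret of Adapter Caching and Routing on Arbitrary Request Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

An edge server keeps $K$ of its $N$ LoRA adapters in fast memory, pays $\gamma$ for each adapter it loads, and may route a request to any adapter that suits it. For arbitrary request streams, the existing regret bound for this problem is linear in the horizon $T$, and that loss has been argued to be unavoidable. We show that it is avoidable, and we determine what residency costs when the library is large. If the controller has $s$ more slots than the benchmark, its minimax regret is

$$\min\Big\{T,\ K\sqrt{\gamma T\log N},\ \frac{\gamma K^3\log N}{s}\Big\}$$

up to a factor $K^{o(1)}$. This holds for every horizon whenever $s\le K/\log K$ and $\log N\ge K^{3/\log\log K}$. Routing therefore doubles the exponent of $K$ in the classical caching rate $\sqrt{KT}$, while one spare slot removes the dependence on $T$. The lower bound is built from locally decodable codes. When at most $q$ adapters suit each request, a new controller attains $\widetilde O(K^{1-1/(2q)}\sqrt{\gamma T})$ for large $T$. This is optimal for $q=2$, already with $N=2K$. Finally, learning unknown linear adapter qualities from bandit feedback adds only $\widetilde O(d\sqrt{NT})$ and a term polylogarithmic in $T$.

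## 1 Introduction

An ordinary cache serves requests that each name one item. An adapter cache has more freedom, because several adapters may answer the same prompt well and the router can use whichever is resident. The value of keeping one adapter then depends on which others are kept.

Li and Li [18] modeled this as a two-timescale contextual bandit. Their algorithm POLAR+ has regret $\widetilde O(d\sqrt{NT}+\sqrt{KT})$ for i.i.d. contexts that satisfy several margin conditions. For arbitrary contexts their bound is linear in $T$, and their Remark 2 argues that the linear term is intrinsic. This leaves a basic question open.

> *On an arbitrary request stream, what does it cost to decide which adapters stay resident?*

There are two natural guesses. Ordinary caching has regret $\widetilde\Theta(\sqrt{KT})$ even when loads are charged [10, 19, 20], because the cache can be adjusted one item at a time. Treating each resident set as an expert gives $\widetilde O(K\sqrt T)$, but charges a full reload for every change.

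We show that the second guess is right for large libraries. Requests can force the good resident sets to form an error-correcting code, so that no small adjustment helps. Limiting the number of substitutes gives intermediate rates. The table shows the controller's minimax regret for large $T$.

| Suitable adapters per request | Regret | Reference |
|---|---|---|
| one (constant $\gamma$) | $\widetilde\Theta(K^{1/2}\sqrt T)$ | [5, 10, 19, 20] |
| two, any $N\ge2K$ | $\widetilde\Theta(K^{3/4}\sqrt{\gamma T})$ | Theorem 2 |
| at most $q$ | $\widetilde O(K^{1-1/(2q)}\sqrt{\gamma T})$ | Theorem 2 |
| any number, large library | $K^{1-o(1)}\sqrt{\gamma T\log N}$ | Theorem 1 |
| the same, with $s\ge1$ spare slots | $\gamma K^{3-o(1)}(\log N)/s$ | Theorem 1 |

The paper makes three contributions.

- We characterize the trade-off between horizon, loading cost and spare memory for large libraries (Theorem 1).
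- We beat the expert bound by a polynomial factor for every bounded number of substitutes, with a matching lower bound for two (Theorem 2).
- We show that the cost of learning adapter quality is additive (Theorem 3). In particular, randomized policies have no linear cache gap on any stream fixed in advance.

## 2 System Model

The library is $\mathcal M=\{1,\dots,N\}$. In round $t$ the policy chooses a resident set $C_t$ with $|C_t|\le K+s$, observes a context $x_t$, and selects an adapter $a_t\in\mathcal M$. Here $2\le K<N$, $0\le s\le K$ and $K+s\le N$. The model of [18] has $s=0$. We let the policy choose when to change its cache, so our lower bounds cover every epoch schedule. The contexts are arbitrary but fixed before play, and $T$ is known.

**Reward model.** Adapter $a$ has quality $v_t(a)=\langle\theta_a,x_t\rangle$, where $\theta_a,x_t\in\mathbb R^d$ have norm at most one. The policy observes $v_t(a_t)$ plus conditionally $1$-sub-Gaussian noise. A non-resident adapter incurs a known cold penalty $c_a\in(0,1]$, written $\alpha\lambda_a$ in [18]. The mean reward is

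$$\mu_t(a;C)=v_t(a)-c_a\mathbf 1\{a\notin C\}.$$

Each load costs $\gamma\ge1$. The upper bounds for $\gamma=1$ also cover smaller $\gamma$.

**Benchmark and regret.** We use the benchmark of [18]:

$$\mathrm{Regret}(T)=\max_{|C|=K}\sum_t\max_a\mu_t(a;C)-\sum_t\mu_t(a_t;C_t)+\gamma\sum_{t\ge2}|C_t\setminus C_{t-1}|.$$

**The residency game.** Let $b_t=\max_a(v_t(a)-c_a)$, and call $w_t(a)=(v_t(a)-b_t)^+\in[0,1]$ the *benefit* of adapter $a$. Then

$$\max_a\mu_t(a;C)=b_t+U_t(C),\qquad U_t(C):=\max_{a\in C}w_t(a).\tag{1}$$

With known qualities, the problem is therefore a game in which a *controller* picks $C_t$, sees $w_t\in[0,1]^N$, earns $U_t(C_t)$ and pays for its loads. Let $\mathcal R_s$ be the minimax expected regret of this game.

A benefit vector is *$q$-choice* if at most $q$ of its entries exceed $K^{-1/2}$. Let $\mathcal R^{(q)}$ be the minimax expected regret on $q$-choice streams with $s=0$.

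Our lower bounds use only *set requests* $w_t=\mathbf 1_R$ with $R\ne\emptyset$. A cache *misses* $R$ if it is disjoint from $R$. These requests occur in the linear model when costs are measured in units of the cold penalty: take $\theta_a=e_a$, $x_t=\mathbf 1_R/\sqrt N$ and $c_a=1/\sqrt N$.

Logarithms are natural. A tilde hides factors polylogarithmic in $N$, $K$, $\gamma$ and $T$.

## 3 Algorithms

A random variable *follows* distributions $p_1,p_2,\dots$ if it is updated by maximal couplings. At step $k$ it has law $p_k$, and it then changes with probability $\mathrm{TV}(p_k,p_{k+1})$.

### 3.1 SPARE: Exponential Weights with Spare Slots

**Algorithm 1 (SPARE, with rate $\eta\le1$).**

1. Let $P_t(A)\propto\exp(\eta\sum_{\tau<t}U_\tau(A))$ over all $K$-sets $A$.
2. Let $A_t$ and $A'_t$ follow $(P_t)$ independently. Draw a uniform $s$-subset $I\subseteq[K]$ once.
3. Hold $A_t$ together with those elements of $A'_t$ whose ranks in $A'_t$ lie in $I$.

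### 3.2 CHAIN: A Controller for Few Substitutes

CHAIN cuts time into blocks of $B=\lceil\gamma K\rceil$ rounds, the last of which may be shorter. For each block it picks a $K$-set $A$, the *anchor*, and stays within one swap of it. For block $k$, define

$$\ell_k(A)=\sum_{t\in\text{block }k}\big(\max_aw_t(a)-U_t(A)\big),\qquad \mathrm{gain}_k(a;A)=\sum_{t\in\text{block }k}(w_t(a)-U_t(A))^+ .$$

Put $\zeta=1/(4\gamma NKT)$ and $L=8B/K+8\gamma\log(1/\zeta)$. The block is *heavy at $A$* if some gain exceeds $L$, and *light at $A$* otherwise.

**(i) Local swaps.** For each pair $p=(a,b)$ with $a\notin A$ and $b\in A$, let $A_p=(A\setminus\{b\})\cup\{a\}$ and $g_t(p)=U_t(A_p)-U_t(A)$. Each block starts with $y(p)=\zeta$. The controller holds $A_p$ with probability $y(p)$, and holds $A$ otherwise. After round $t$ it sets

$$y(p)\leftarrow y(p)\Big(1+\frac{g_t(p)^+-2g_t(p)^-}{4\gamma}\Big).$$

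Probability mass is moved through $A$, so the expected number of loads is at most the total absolute change in $y$. Once $\sum_py(p)>1/2$, or when the block ends, the controller returns to $A$ and stays there.

**(ii) Sampled predictions.** Let $J=1+\lfloor\log_4K^{1/q}\rfloor$ and $\rho_j=4^{j-J}$. Thus $\rho_0<K^{-1/q}\le\rho_1$ and $\rho_J=1$. For $1\le j\le J$, draw a set $S_j$ once, including each adapter independently with probability $\rho_j$.

Write $R_{t,u}=\{a:w_t(a)>u\}$. Set $m_k^0=0$, and for $1\le j<J$ set

$$m_k^j(A)=\min\Big\{1,\ \frac1B\sum_{t\in\text{block }k}\int_{K^{-1/2}}^1\rho_j^{-|R_{t,u}|}\,\mathbf 1\{\emptyset\ne R_{t,u}\subseteq S_j\setminus A\}\,du\Big\}.$$

This predicts $\ell_k(A)/B$ from $A\cap S_j$ alone.

**(iii) A tree of experts.** The nodes at depth $j$ are the tuples $(A\cap S_1,\dots,A\cap S_j)$. Since $S_J=\mathcal M$, the leaves correspond to the $K$-sets. The prediction $m^j_k$ is well defined on nodes of depth $j$.

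**Algorithm 2 (CHAIN).**

1. Set $\eta=\min\{1/(150K),\sqrt{\gamma K^{2+1/q}/T}\}$, $\eta_j=\eta\rho_j$ and $\kappa_j=28\eta_j$.
2. Each node $v$ at depth $j-1$ keeps a distribution $p_k$ on its children. Initially $p_1\propto N^{-|A\cap S_j|}$.
3. Independently at each node, a selected child follows $(p_k)$. The anchor is the leaf reached from the root. Serve block $k$ by local swaps around it.
4. After the block, give each leaf the cost $c_k(A)=(\ell_k(A)-\gamma\mathbf 1\{\text{heavy at }A\})/B$.
5. Moving up the tree, for each node $v$ at depth $j-1$ and its children $u$, set
$$z_k(u)=c_k(u)-m_k^{j-1}(v),\qquad p_{k+1}(u)\propto p_k(u)\,e^{-\eta_j(z_k(u)+\kappa_j|z_k(u)|)},$$
$$c_k(v)=\sum_up_k(u)c_k(u)+\mathrm{TV}(p_k,p_{k+1}).$$

### 3.3 REPLAY: Unknown Adapter Quality

Estimated benefits depend on the controller's earlier random choices. A guarantee for fixed streams therefore does not apply to them directly. REPLAY removes this dependence by periodically rerunning the controller with new random bits.

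Set $\delta=1/(\gamma KT)$, $\varepsilon=1/(2\gamma K)$, $H=\lceil\gamma K\sqrt{T/(Nd)}\rceil$ and

$$\beta=1+\sqrt{d\log(1+T)+2\log(N/\delta)}.$$

Let $G_a=I_d+\sum x_\tau x_\tau^\top$, summed over past plays of $a$, and let $\hat\theta_a$ be the ridge estimate. Let $G_a^F$ be the same matrix with only forced plays counted.

**Algorithm 3 (REPLAY, with controller $\mathcal A$).**

1. If $\beta\|x_t\|_{(G_a^F)^{-1}}>\varepsilon$ for some $a$, the round is *forced*. Play the first such $a$ and record $\hat w_t=0$.
2. An epoch ends after $H$ rounds or after a forced round, whichever comes first.
3. At the start of an epoch, freeze copies of all $\hat\theta_a$ and $G_a$. Run $\mathcal A$ with fresh randomness on all recorded vectors $\hat w_\tau$. This run chooses the caches throughout the epoch.
4. In an unforced round, use the frozen copies to compute $\omega_t(a)=\beta\|x_t\|_{G_a^{-1}}$ and $\hat v_t(a)=\langle\hat\theta_a,x_t\rangle+\omega_t(a)$. Play a maximizer of $\hat v_t(a)-c_a\mathbf 1\{a\notin C_t\}$. Record the benefit vector $\hat w_t$ of $\hat v_t$ and pass it to $\mathcal A$.

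## 4 Regret Analysis

### 4.1 The Minimax Price of Residency

**Theorem 1 (Unrestricted routing).** *Let*

$$\Psi_s=\min\Big\{T,\ K\sqrt{\gamma T\log N},\ \frac{\gamma K^3\log N}{s}\Big\},$$

*where the last term is infinite for $s=0$.*

*(i) For all parameters, $\mathcal R_s\le10\,\Psi_s$.*

*(ii) There are absolute constants $c$ and $K_0$ such that, if $K\ge K_0$, $s\le K/\log K$ and $\log N\ge K^{3/\log\log K}$, then for all $T\ge1$ and $\gamma\ge1$,*

$$\mathcal R_s\ge K^{-c/\log\log K}\,\Psi_s .$$

**Implications.**

▷ **Exact capacity.** The hypothesis allows $\log N=K^{o(1)}$. Hence no controller has regret $K^{1-\epsilon}\sqrt{\gamma T}\,\mathrm{polylog}(N,T)$ on all instances, for any $\epsilon>0$. The improvement from $K$ to $\sqrt K$ known for ordinary caching is impossible with routing.

▷ **Spare capacity.** One extra slot bounds the regret against the $K$-slot benchmark for every horizon. Each doubling of the spare memory halves that bound, and this rate is essentially optimal in the stated range.

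**Proof sketch.** Adapters are pairs of a position and a symbol, and the good caches are codewords. Each block of requests rewards a random value of one message bit, by running all the local decoders for that bit. The decoders read disjoint positions, so loading one adapter affects at most one of them. A block can thus last about $\gamma K$ rounds before reacting to it pays.

The controller faces $K^{1-o(1)}\log N$ independent guessing games, each with stakes of about $\gamma K$ per block. Spare slots disturb only $s$ decoders, which yields the third term of $\Psi_s$. Appendix A gives the proof.

### 4.2 Few Substitutes and Small Libraries

**Theorem 2 (Few substitutes).**

*(i) For each fixed $q\ge2$, CHAIN shows that*

$$\mathcal R^{(q)}=\widetilde O\big(K^{1-1/(2q)}\sqrt{\gamma T}+\gamma K^3\big).$$

*(ii) For all sufficiently large $K$, all $N\ge2K$ and all $T\ge\gamma K^3$,*

$$\mathcal R^{(2)}\ge K^{3/4}\sqrt{\gamma T}\big/(\log K)^{O(1)} .$$

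*This bound uses only set requests of size at most two. In particular, $\mathcal R^{(2)}=\widetilde\Theta(K^{3/4}\sqrt{\gamma T})$ for $T\ge\gamma K^5$.*

**Proof sketch.** In a heavy block, local swaps earn enough to pay the tree's learning cost for that block. In a light block, the misses are spread over many adapters, so a small sample of the library predicts them. The tree learns these coarse predictions slowly and their small corrections quickly. For the lower bound, pair requests encode a PCP that restricts the cache to codewords with a flat Hadamard spectrum. Appendices B and C give the proofs.

**Remark 1 (Polynomial libraries).** For unrestricted requests with $N=\mathrm{poly}(K)$, our results place the exponent of $K$ in $[3/4,1]$ and do not determine it. Lowering it below $1$ would have a consequence in coding theory. By Lemmas 5 and 6, a constant-query parity code with length $K$, constant alphabet, $\Omega(K)$ recovery sets per bit and $K^{1-\epsilon}$ message bits forces regret $\Omega(K^{1-\epsilon/2}\sqrt{\gamma T})$ for large $T$. The bounds of [15, 16] do not exclude such codes when the number of queries is a large constant.

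### 4.3 Learning Is Additive

**Theorem 3 (Unknown qualities).** *Suppose $\mathcal A$ has expected regret at most $R\ge0$ on every stream of the residency game. Then, on every context sequence, REPLAY satisfies*

$$\mathbb E\,\mathrm{Regret}(T)\le\underbrace{R}_{\text{residency}}+\widetilde O\big(\underbrace{d\sqrt{NT}}_{\text{routing}}+\underbrace{\gamma^3K^3Nd^2}_{\text{forced rounds}}\big).$$

*If every true $w_t$ has at most $q$ positive entries, the guarantee for $\mathcal A$ is needed only on $q$-choice streams.*

**Corollary 4.** *In the linear model with arbitrary contexts, the following hold.*

*(i) With $s=0$, expected regret $\widetilde O(d\sqrt{NT}+K\sqrt{\gamma T}+\gamma^3K^3Nd^2)$ is achievable. With $s=1$, the middle term can be dropped.*

*(ii) Let $s=0$, $N=2K$, $c_a=1/4$ and $d=\lceil c'\log K\rceil$ for a large absolute constant $c'$. Suppose every $w_t$ has at most two positive entries. For large $K$ and $T\ge\gamma^5K^7$, the minimax expected regret is $\widetilde\Theta(K^{3/4}\sqrt{\gamma T})$, whether or not the $\theta_a$ are known.*

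**Implications.** Part (i) removes the linear cache gap of [18] without stationarity, covariance or margin conditions. In the setting of part (ii), routing alone costs $\widetilde O(\sqrt{KT})$. On changing workloads, residency can therefore be polynomially more expensive than learning. Appendix D gives the proofs.

## 5 Related Work

**Adapter caching and routing.** The model, the benchmark and the cache-aware optimistic router are due to Li and Li [18]. The confidence bounds are from [1].

**Online caching.** The $\sqrt{KT}$ rate for single-item requests is established in [5, 20], and with loading costs in [10, 19]. Work on similarity caching [21] and on clustering with moving costs [9] allows substitutes, but compares against an approximation of the optimum. Bienkowski, Jeż and Schmidt [6] use codes of large distance in a competitive lower bound. Hwang [13] gives competitive ratios for paging with set requests. Those results compare against a moving optimum and do not give the regret bounds proved here.

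**Experts with switching costs.** For $s=0$, Theorem 1(i) is the known guarantee of lazy exponential weights [7, 12]. Random signs held fixed over blocks are a standard lower-bound device; see [2]. The gain from a second sample in SPARE adapts the best-of-two idea of Bhaskara et al. [4]. CHAIN draws on near-zero regret against a default action [10, 14], on algorithmic chaining [8], and on corrected exponential updates [23].

**Codes and proofs.** Lemma 7 is a multiplicity code, following Woodruff and Yekhanin [24] and Kopparty, Saraf and Yekhanin [17]. The sampling in CHAIN is inspired by Katz and Trevisan [15]. Appendix C uses Spielman's codes [22] and the assignment tester of Dinur [11], which builds on [3].

## 6 Conclusion

Routing raises the worst-case exponent of the cache size from $1/2$ to $3/4$ with two substitutes, and to $1$ with unrestricted substitutes in a large library. One spare slot makes the residency cost independent of the horizon.

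These results concern information rather than running time: both controllers enumerate resident sets. The guarantees hold in expectation on streams fixed in advance. The exact exponents for $q\ge3$ and for polynomial libraries remain open, as does the optimal dependence on $d$ in Theorem 3.

## Appendix A. Proof of Theorem 1

Symbols introduced in an appendix are local to it. We begin with a general lower-bound lemma.

**Lemma 5 (Block streams).** *For $i\in[D]$ and $b=\pm1$, let $\mathcal L_{i,b}$ be a list of $Z$ set requests. Let $M_{i,b}(C)$ count the requests in this list that $C$ misses. Suppose that numbers $\mu,g,\xi\ge0$ and $\kappa>0$ satisfy the following.*

*(a) For all $i$ and all $(K+s)$-sets $C,C'$,*
$$M_{i,+}(C)+M_{i,-}(C')+\kappa|C\setminus C'|\ge2(\mu-\xi).$$

*(b) For each $\sigma\in\{\pm1\}^D$ there are a $K$-set $C_\sigma$ and numbers $g_i(\sigma)$ with $M_{i,b}(C_\sigma)=\mu-b\,g_i(\sigma)$. For uniform $\sigma$, $\mathbb E\sum_i\sigma_ig_i(\sigma)\ge gD$. Some listed request meets every $C_\sigma$.*

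*Let $B\le\gamma Z/\kappa$ be a positive integer, and let $r$ be a positive odd integer with $rDB\le T$. Then every controller has, on some stream of listed requests, expected regret at least*

$$\frac{BD}{Z}\Big(g\sqrt{r/3}-\xi r\Big).$$

*Proof.* We may assume the controller always holds exactly $K+s$ adapters. Indeed, filling the initial cache and evicting only when necessary adds no misses or loads.

Use $r$ blocks of length $B$ for each index $i$. Each block receives an independent uniform sign $b$, and its requests are independent uniform draws from $\mathcal L_{i,b}$. Fill the remaining rounds with a request that meets every $C_\sigma$.

*The controller.* Fix a block. Let $C^\circ$ be the cache in the preceding round, or $C_1$ for the first block. It is independent of $b$. For every round $t$ of the block, the block's loads number at least $|C_t\setminus C^\circ|$. Averaging over $t$ shows that the expected misses plus loading cost are at least $\mathbb E\,\phi_b(C^\circ)$, where

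$$\phi_b(C^\circ)=\min_C\Big[\frac BZM_{i,b}(C)+\gamma|C\setminus C^\circ|\Big].$$

On sets of equal size, $|C\setminus C'|$ is a metric. Since $\gamma\ge\kappa B/Z$, condition (a) gives $\phi_+(C^\circ)+\phi_-(C^\circ)\ge2B(\mu-\xi)/Z$. The controller's total expected cost is thus at least $rDB(\mu-\xi)/Z$.

*The benchmark.* Let $X_i$ be the sum of the $r$ signs for index $i$, and let $\sigma_i=\operatorname{sign}X_i$. The vector $\sigma$ is uniform and independent of $(|X_i|)_i$. By Hölder's inequality,

$$\mathbb E|X_i|\ge(\mathbb EX_i^2)^{3/2}/(\mathbb EX_i^4)^{1/2}\ge\sqrt{r/3}.$$

The expected number of misses of $C_\sigma$ is therefore

$$\frac BZ\Big(rD\mu-\mathbb E\sum_iX_ig_i(\sigma)\Big)\le\frac BZ\Big(rD\mu-gD\sqrt{r/3}\Big).$$

Subtract the two bounds, and choose a stream whose regret is at least the average. ∎

An *$(n,D,h,P)$ parity code* over $\Sigma$ is a map $E:\{\pm1\}^D\to\Sigma^n$ with the following property. Each $i\in[D]$ has $P$ disjoint *recovery sets* $I\subseteq[n]$ of size $h$, and functions $\chi_{i,z}:\Sigma\to\{\pm1\}$, such that

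$$\prod_{z\in I}\chi_{i,z}(E(\sigma)_z)=\sigma_i\qquad\text{for every }\sigma\text{ and every recovery set }I\text{ of }i.$$

Fixing some message bits gives a parity code with any smaller $D$.

**Lemma 6 (From codes to requests).** *Suppose such a code exists with $n\le K$ and $K|\Sigma|\le N$. Then the hypotheses of Lemma 5 hold with*

$$Z=2K+2^{h-1}P,\qquad\mu=g=P/2,\qquad\kappa=1,\qquad\xi=s.$$

*Proof.* Form $K$ disjoint groups of adapters. For $z\le n$, group $z$ is $\{z\}\times\Sigma$. The other groups are singletons. The list $\mathcal L_{i,b}$ contains two kinds of request.

- *Guards:* two copies of every group.
- *Probes:* the set $\{(z,y):z\in I,\ \chi_{i,z}(y)\ne e_z\}$, for each recovery set $I$ of $i$ and each $e\in\{\pm1\}^I$ with $\prod_ze_z=-b$.

Suppose a cache holds exactly one adapter $(z,y_z)$ from each group $z\in I$. If $\prod_z\chi_{i,z}(y_z)=-b$, it misses exactly one probe of $I$. Otherwise it misses none.

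Let $C_\sigma$ consist of the adapters $(z,E(\sigma)_z)$ and the singleton groups. It meets every guard, and $M_{i,b}(C_\sigma)=P/2-b\sigma_iP/2$. This proves (b).

For (a), suppose $C$ misses $f$ groups and $C'$ misses $f'$ groups. Since $|C|=K+s$, at most $f+s$ groups contain two or more elements of $C$. So $C$ holds exactly one adapter in all but at most $2f+s$ groups, and similarly for $C'$.

The two caches therefore hold the same single adapter in all but at most $2f+2f'+2s+|C\setminus C'|$ groups. Each exceptional group lies in at most one recovery set of $i$. Every recovery set without an exceptional group contributes exactly one to $M_{i,+}(C)+M_{i,-}(C')$. The guards contribute $2f+2f'$. The sum is at least $P-2s-|C\setminus C'|$, which proves (a). ∎

**Lemma 7 (Multiplicity codes).** *Let $Q\ge4$ be a power of two, let $m,p\ge1$, and put $n=Q^m$. There is an $\big(n,\ pn,\ Q-1,\ \frac{n-1}{Q-1}\big)$ parity code with $|\Sigma|\le Q^{p4^m}$.*

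*Proof.* It suffices to treat $p=1$, since $p$ codewords can be stored side by side. Index both positions and message bits by $\mathbb F_Q^m$.

Interpolate a polynomial $F$, of degree at most $Q-1$ in each variable, with $F(i)\in\{0,1\}$ and $(-1)^{F(i)}=\sigma_i$ for all $i$. The symbol at $z$ lists the coefficients of $F(z+Y)$ of total degree at most $m$ in $Y$. There are $\binom{2m}m\le4^m$ of them.

The recovery sets of $i$ are the lines through $i$, with $i$ removed. For such a line, fix a direction $y$ and let $f(X)=F(i+Xy)$. For $\tau\ne0$, the residue of $f$ modulo $(X-\tau)^{m+1}$ is a linear function of the symbol at $i+\tau y$.

These moduli are pairwise coprime, and their total degree is $(m+1)(Q-1)>\deg f$. The Chinese remainder theorem gives linear maps $\lambda_\tau$ with

$$F(i)=f(0)=\sum_{\tau\ne0}\lambda_\tau(\text{symbol at }i+\tau y).$$

Choose an $\mathbb F_2$-linear map $\varphi:\mathbb F_Q\to\mathbb F_2$ with $\varphi(1)=1$, and set $\chi_{i,i+\tau y}=(-1)^{\varphi\circ\lambda_\tau}$. ∎

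**Proof of Theorem 1(ii).**

*Parameters.* Let $Q$ be the largest power of two with $8Q^2\le\log K$, and let $m=\lfloor\log_QK\rfloor$. Then

$$4^m\le K^{2/\log_2Q}=K^{(4\log2+o(1))/\log\log K},\qquad 4\log 2<3.$$

For large $K$, the integer $p=\lfloor\log N/(2\cdot4^m\log Q)\rfloor$ is therefore positive. The code of Lemma 7 has $K|\Sigma|\le K\sqrt N\le N$, so Lemma 6 applies. Since $n>K/Q$,

$$P\ge K/Q^2\ge8s,\qquad 2K\le Z\le2^QK.$$

Put $B_0=\lfloor\gamma Z\rfloor$ and $D_0=pn$. Write $\gtrsim$ for inequality up to a factor $K^{O(1/\log\log K)}$. Then

$$P\gtrsim K,\qquad P/Z\gtrsim1,\qquad B_0\ge\gamma K,\qquad D_0\gtrsim K\log N.$$

Take any $B\le B_0$, $D\le D_0$ and odd $r\le(P/8s)^2$ with $rDB\le T$. Then $sr\le P\sqrt r/8$, and Lemma 5 gives

$$\mathcal R_s\ge\frac{BDP\sqrt r}{Z}\Big(\frac1{2\sqrt3}-\frac18\Big)\ge\frac{P}{7Z}\,BD\sqrt r.$$

*Short horizons.* If $T<B_0D_0$, take $r=1$, $B=\min\{B_0,T\}$ and $D=\lfloor T/B\rfloor$. Then $BD\ge T/2$, so $\mathcal R_s\gtrsim T\ge\Psi_s$.

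*Long horizons.* Otherwise take $B=B_0$ and $D=D_0$. Let $r$ be the largest odd integer not exceeding $\min\{T/(B_0D_0),(P/8s)^2\}$. This minimum is at least one, so $r$ is at least a third of it. Hence

$$\mathcal R_s\gtrsim\min\big\{\sqrt{B_0D_0T},\ B_0D_0P/s\big\}\gtrsim\Psi_s.\qquad∎$$

**Proof of Theorem 1(i).** For $A\sim P_t$, write $\bar U_t=\mathbb EU_t(A)$, $z=U_t(A)-\bar U_t$ and $\Delta_t=\mathbb E|z|\le1$. Since $|z|\le1$, we have $1\le\mathbb Ee^{\eta z}\le1+\eta^2\Delta_t$. Comparing the total weight with the weight of any $K$-set $C$ gives

$$\sum_t(U_t(C)-\bar U_t)\le\frac{K\log N}{\eta}+\eta\sum_t\Delta_t.$$

Also $\mathrm{TV}(P_t,P_{t+1})\le\mathbb E|e^{\eta z}-1|\le2\eta\Delta_t$. The two samples together thus cost at most $4\gamma K\eta\Delta_t$ in expected loads.

A best element of $A'_t$ has its rank in $I$ with probability at least $s/K$. So the spare slots add expected reward at least

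$$\frac sK\,\mathbb E\big(U_t(A'_t)-U_t(A_t)\big)^+=\frac s{2K}\,\mathbb E|U_t(A'_t)-U_t(A_t)|\ge\frac{s\Delta_t}{2K}.$$

The expected regret is therefore at most

$$\frac{K\log N}\eta+\Big(5\gamma K\eta-\frac s{2K}\Big)\sum_t\Delta_t.$$

For $s\ge1$, the choice $\eta=s/(10\gamma K^2)$ gives $10\gamma K^3(\log N)/s$. The choice $\eta=\sqrt{\log N/(5\gamma T)}$ gives $2K\sqrt{5\gamma T\log N}$. If that rate exceeds one, then $T\le K\sqrt{\gamma T\log N}$. Finally, any fixed cache has regret at most $T$. ∎

## Appendix B. Proof of Theorem 2(i)

**Lemma 8 (Local swaps).** *In block $k$ with anchor $A$, the expected loss plus loading cost, including the return to $A$, is at most*

$$\ell_k(A)-\gamma\mathbf 1\{\text{heavy at }A\}+1/T=Bc_k(A)+1/T.$$

*Proof.* Let $Y_0$ and $Y$ be the initial and final values of $\sum_py(p)$. Then $Y_0\le1/(4\gamma T)$ and $Y\le5/8$. In an active round, the expected gain over $A$, less loading cost, is at least

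$$\sum_py(p)\Big(g^+-g^--\frac{g^++2g^-}4\Big)=\frac34\sum_py(p)(g^+-2g^-).$$

This equals $3\gamma$ times the increase in $\sum_py(p)$. The initial move and the final return cost at most $\gamma(Y_0+Y)$. The net gain is thus at least $2\gamma Y-4\gamma Y_0\ge2\gamma Y-1/T$.

It remains to show that $Y>1/2$ in a heavy block. Suppose $Y\le1/2$, so the procedure ran for the whole block. In each round, designate one best element of $A$. Some $b\in A$ is designated at most $B/K$ times. For any $a\notin A$ and $p=(a,b)$, we then have

$$\sum_tg_t(p)^-\le B/K,\qquad\sum_tg_t(p)^+=\mathrm{gain}_k(a;A).$$

On $[0,1/2]$ we have $\log(1+x)\ge x/2$ and $\log(1-x)\ge-2x$. So the final weight satisfies

$$0\ge\log y(p)\ge\log\zeta+\frac{\mathrm{gain}_k(a;A)}{8\gamma}-\frac B{\gamma K}.$$

Hence $\mathrm{gain}_k(a;A)\le L$ for all $a$, and the block is light. ∎

**Lemma 9 (Tree regret).** *Fix the samples and a leaf $A$. Let $\pi_j$ be the initial probability of the $j$-th edge on the path to $A$, and put $m_k^J(A)=c_k(A)$. Then*

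$$\sum_kc_k(\mathrm{root})\le\sum_kc_k(A)+\sum_{j=1}^J\Big[\frac{\log(1/\pi_j)}{\eta_j}+\kappa_j\sum_k|m_k^j(A)-m_k^{j-1}(A)|\Big].$$

*Proof.* Consider a node $v$ at depth $j-1$ whose children have costs in $[-1,2]$, so that $|z_k|\le2$. Put $x=\eta_j(z_k+\kappa_j|z_k|)$. Then $|x|\le2\eta_j|z_k|\le1/2$. With expectations under $p_k$,

$$\mathrm{TV}(p_k,p_{k+1})\le\frac{\mathbb E|e^{-x}-1|}{\mathbb Ee^{-x}}\le e\,\mathbb E|x|\le6\eta_j\mathbb E|z_k|.\tag{2}$$

Leaf costs lie in $[-1,1]$, and $12\sum_j\eta_j\le16\eta\le1$. Induction from the leaves now shows that all costs lie in $[-1,2]$.

The inequalities $e^{-x}\le1-x+x^2$ and $x^2\le8\eta_j^2|z_k|$ give

$$\log\mathbb Ee^{-x}\le-\eta_j\big(\mathbb Ez_k+20\eta_j\mathbb E|z_k|\big).$$

Let $v_0,\dots,v_J$ be the path to $A$, and take $v=v_{j-1}$. Comparing the total weight with the weight of $v_j$ yields

$$\sum_k\big(\mathbb Ez_k+20\eta_j\mathbb E|z_k|\big)\le\sum_k\big(z_k(v_j)+\kappa_j|z_k(v_j)|\big)+\frac{\log(1/\pi_j)}{\eta_j}.$$

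By (2), the quantity $c_k(v)-m_k^{j-1}(A)$ is at most $\mathbb Ez_k+6\eta_j\mathbb E|z_k|$. Its absolute value is at most $2\mathbb E|z_k|$. Define

$$\Phi_j=\sum_k\big(c_k(v_j)+\kappa_j|c_k(v_j)-m_k^j(A)|\big).$$

Since $\kappa_{j-1}=7\eta_j$ and $6+2\cdot7=20$, the triangle inequality gives

$$\Phi_{j-1}\le\Phi_j+\kappa_j\sum_k|m_k^j(A)-m_k^{j-1}(A)|+\frac{\log(1/\pi_j)}{\eta_j}.$$

Sum over $j$, using $\Phi_0\ge\sum_kc_k(\mathrm{root})$ and $\Phi_J=\sum_kc_k(A)$. ∎

**Lemma 10 (Prediction error).** *Fix a $q$-choice stream and a set $A$. If block $k$ is light at $A$, then for $0\le j<J$,*

$$\rho_j\,\mathbb E|m_k^j(A)-c_k(A)|\le K^{-1/q}\big(1+\sqrt{qLK/B}\big).$$

*Proof.* Here $c_k(A)=\ell_k(A)/B\in[0,1]$. The case $j=0$ follows from $\rho_0<K^{-1/q}$.

For $j\ge1$, give each nonempty set $R$ disjoint from $A$ the mass

$$\nu(R)=\sum_{t\in\text{block }k}\int_{K^{-1/2}}^1\mathbf 1\{R_{t,u}=R\}\,du.$$

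Integrating from zero instead would give total mass $\ell_k(A)\le B$. It would also give mass $\mathrm{gain}_k(a;A)\le L$ to the sets containing $a$. The total mass of $\nu$ is within $BK^{-1/2}$ of $\ell_k(A)$, and $\nu$ is supported on sets of size at most $q$.

Before truncation at one, $Bm_k^j(A)$ equals $\sum_R\nu(R)X_R$, where $X_R=\rho_j^{-|R|}\mathbf 1\{R\subseteq S_j\}$ has mean one. Moreover,

$$\mathrm{Cov}(X_R,X_{R'})=\rho_j^{-|R\cap R'|}-1\le\rho_j^{-q}\,\mathbf 1\{R\cap R'\ne\emptyset\}.$$

Each $R$ meets sets of total mass at most $qL$. The variance of the sum is therefore at most $qLB\rho_j^{-q}$. Truncation cannot increase the error, so

$$\mathbb E|m_k^j(A)-c_k(A)|\le K^{-1/2}+\rho_j^{-q/2}\sqrt{qL/B}.$$

Multiply by $\rho_j$, and use $\rho_j^{1-q/2}\le K^{1/2-1/q}$. ∎

**Proof of Theorem 2(i).** A change of anchor costs at most $\gamma K\le B$. The leaf selected below a node can change only if that node changes its child, or if the leaf below its current child changes. By Lemma 8 and induction on the tree, the controller's expected loss plus loading cost is at most

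$$1+B\,\mathbb E\sum_kc_k(\mathrm{root}).$$

Apply Lemma 9 to an optimal fixed cache $A$, which does not depend on the samples.

*Priors.* The normalizing constant of each prior is at most $\sum_i\binom NiN^{-i}\le e$. Since $\rho_jK\ge1$ for $j\ge1$,

$$\mathbb E\log(1/\pi_j)\le1+\rho_jK\log N\le\rho_jK\log(eN).$$

The prior terms total at most $JK\log(eN)/\eta$.

*Heavy blocks.* The prediction terms of one block are at most $2\sum_j\kappa_j\le75\eta\le\gamma/B$. The term $-\gamma/B$ in $c_k(A)$ cancels them.

*Light blocks.* We have $\kappa_j+\kappa_{j+1}=140\eta\rho_j$ and $LK/B=\widetilde O(1)$. By Lemma 10 and the triangle inequality, the expected prediction terms of one block are $\widetilde O(\eta K^{-1/q})$.

There are at most $T/B+1$ blocks. The expected regret is thus

$$\widetilde O\big(\gamma K^2/\eta+\eta(T+B)K^{-1/q}\big).$$

Substituting the value of $\eta$ proves the claim. ∎

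## Appendix C. Proof of Theorem 2(ii)

Let $n$ be a large power of two. Let $\mathsf H$ be the symmetric $n\times n$ Hadamard matrix with entries $\pm1$, so that $\mathsf H^2=nI_n$. Put

$$\tau=2\sqrt{n\log n},\qquad\mathcal U=\{u\in\{\pm1\}^n:\|\mathsf Hu\|_\infty\le2\tau\}.$$

**Lemma 11 (Flat vectors).** *For uniform $\sigma\in\{\pm1\}^n$,*

$$\mathbb E\max_{u\in\mathcal U}\langle\sigma,\mathsf Hu\rangle\ge\frac{n^2}{4\tau}.$$

*Proof.* By Hoeffding's inequality, $\|\mathsf H\sigma\|_\infty\le\tau$ with probability at least $1-2/n$. For such a $\sigma$, draw independent signs $u_j$ with $\mathbb Eu=\mathsf H\sigma/\tau$.

Then $\mathbb E\,\mathsf Hu=n\sigma/\tau$, whose entries have magnitude at most $\tau$. Hoeffding's inequality again gives $u\in\mathcal U$ with probability at least $1-2/n$.

The variable $\langle\sigma,\mathsf Hu\rangle$ has mean $n^2/\tau$ and variance at most $\|\mathsf H\sigma\|_2^2=n^2$. By Chebyshev's inequality, it is at least $n^2/(2\tau)$ with probability at least $1-4\tau^2/n^2$. For large $n$, some $u$ satisfies both events. For every other $\sigma$ the maximum is nonnegative, because $\mathcal U=-\mathcal U$. ∎

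We use three published results.

- **Codes [22].** There is a map $\mathrm{Enc}:\{\pm1\}^n\to\{\pm1\}^{O(n)}$ with minimum distance $d_0=\Theta(n)$ that is computed by a circuit of size $O(n)$.
- **Assignment testers [11, Section 9].** There are a constant $\epsilon_0>0$ and a fixed finite alphabet with the following property. Every Boolean circuit of size $S$ on variables $X$ has a system of $S(\log S)^{O(1)}$ two-variable constraints, on $X$ and on auxiliary variables over that alphabet. Every accepted input extends to a satisfying assignment. If the $X$-part of an assignment has relative distance $\Delta$ from the accepted inputs, at least an $\epsilon_0\Delta$ fraction of the constraints is violated.
- **Expanders (see [11, Section 2]).** For every number of vertices there is a multigraph of uniformly bounded degree in which each set containing at most half the vertices has at least as many outgoing edges as vertices.

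Let $\mathcal W=\{(u,\mathrm{Enc}(u)):u\in\mathcal U\}$.

**Lemma 12 (A bounded-degree test).** *There is a system of two-variable constraints on $n(\log n)^{O(1)}$ variables, with bounded domains and bounded degree, and with designated Boolean input variables, such that:*

*(a) every word of $\mathcal W$ extends to a satisfying assignment;*

*(b) an assignment that violates $f$ constraints has its input within Hamming distance $O(f)$ of $\mathcal W$.*

*Proof.* The fast Hadamard transform decides membership in $\mathcal W$ with $O(n\log^2n)$ gates. Apply the assignment tester. Repeat its system, if necessary, so that there are at least $|X|$ constraints.

Give each variable one copy per occurrence. Give each variable of $X$ one further copy, which is the designated input. Join the copies of each variable by equality constraints along an expander. Property (a) is immediate.

For (b), decode each original variable by plurality. Every non-plurality value occupies at most half of that variable's copies. By expansion, at most $2f$ copies in total disagree with their plurality. The decoded assignment therefore violates at most $3f$ original constraints, so its input is within distance $3f/\epsilon_0$ of $\mathcal W$. The designated inputs differ from the decoded ones in at most $2f$ places. ∎

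**Proof of Theorem 2(ii).**

*Library.* Let $\Sigma_v$ be the domain of variable $v$ in Lemma 12, with $|\Sigma_v|\ge2$. Choose $n\ge K/(\log K)^{O(1)}$ so that $\sum_v(|\Sigma_v|-1)\le K$. Add unconstrained Boolean variables until equality holds.

Create an adapter $(v,y)$ for each $y\in\Sigma_v$. There are at most $2K$ of these. An assignment is represented by the $K$-set that holds all of them *except* the assigned pairs.

*Guards.* There are two kinds of guard, $O(K)$ in total:

- $\{(v,y),(v,y')\}$ for each variable $v$ and each pair $y\ne y'$;
- $\{(v,y),(v',y')\}$ for each constraint on $v,v'$ and each pair of values that it forbids.

Let $\Pi(C)$ count the guards missed by a $K$-set $C$. Let $x_v$ count the uncached values of $v$. Capacity gives $\sum_v(x_v-1)\ge0$, so

$$\#\{v:x_v=0\}\le\sum_v(x_v-1)^+\le\sum_v\binom{x_v}2\le\Pi(C).$$

In particular, at most $2\Pi(C)$ variables have $x_v\ne1$.

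Assign each variable an uncached value if it has one, and any value otherwise. A violated constraint either yields a missed guard or touches a variable with $x_v=0$. Degrees are bounded, so $O(\Pi(C))$ constraints are violated.

By Lemma 12, there are an absolute integer constant $\Lambda$ and a word $W(C)=(u,\mathrm{Enc}(u))\in\mathcal W$ with the following property. For all but at most $\Lambda\Pi(C)$ input variables $j$, the only uncached value is $W(C)_j$.

*Lists.* For $i\in[n]$, the list $\mathcal L_{i,b}$ contains $2\Lambda$ copies of each guard and the $n$ singletons $\{(j,-b\mathsf H_{ij})\}$, $j\in[n]$. Its length is $Z=O(K)$. Counting misses gives

$$M_{i,b}(C)\ge\frac n2-\frac b2(\mathsf Hu)_i+\Lambda\Pi(C).\tag{3}$$

If $C$ represents a satisfying assignment, then $\Pi(C)=0$ and (3) is an equality.

*Condition (a) of Lemma 5.* Take $\mu=n/2$, $\xi=0$ and $\kappa=2\tau/d_0$, which is at most one for large $n$. If $W(C)=W(C')$, then (3) gives $M_{i,+}(C)+M_{i,-}(C')\ge n$.

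Otherwise put $f=\Lambda(\Pi(C)+\Pi(C'))$. The distance of the code gives $|C\setminus C'|\ge d_0-f$. By (3) and the definition of $\mathcal U$,

$$M_{i,+}(C)+M_{i,-}(C')+\kappa|C\setminus C'|\ge n-2\tau+f+\kappa(d_0-f)\ge n.$$

*Condition (b).* Given $\sigma$, choose a maximizer $u$ in Lemma 11. Let $C_\sigma$ represent a satisfying extension of $(u,\mathrm{Enc}(u))$. It meets every guard, and $g_i(\sigma)=(\mathsf Hu)_i/2$. So (b) holds with $D=n$ and $g=n/(8\tau)$.

*Collecting terms.* Take $B=\lfloor\gamma Z/\kappa\rfloor$. Then $nB=O(\gamma K^{5/2})$, which is at most $T$ for large $K$. Let $r$ be the largest odd integer not exceeding $T/(nB)$. Lemma 5 gives regret at least

$$\frac{g}{3Z}\sqrt{nBT}\ge\frac g5\sqrt{\frac{\gamma nT}{\kappa Z}}.$$

Here $g=\Theta(\sqrt{n/\log n})$, $\kappa=\Theta(\sqrt{(\log n)/n})$ and $Z=O(K)$. Since $n\ge K/(\log K)^{O(1)}$, this is at least $K^{3/4}\sqrt{\gamma T}/(\log K)^{O(1)}$. ∎

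## Appendix D. Proofs of Theorem 3 and Corollary 4

We use three facts from [1, Theorem 2 and Lemmas 11–12].

- **Confidence.** With probability at least $1-\delta$, we have $\|\hat\theta_a-\theta_a\|_{G_a}\le\beta$ for all adapters at all times. Call this event $\mathcal E$.
- **Potential.** Suppose at most $T$ vectors of norm at most one are added to a design matrix $G$ that starts at $I_d$. Then $\sum\|x\|_{G^{-1}}^2\le2d\log(1+T)$, where each norm is taken just before its vector is added.
- **Stale widths.** If $G'\succeq G\succ0$, then $\|x\|^2_{G^{-1}}\le(\det G'/\det G)\,\|x\|^2_{G'^{-1}}$.

**Lemma 13 (Forced rounds and widths).** *The number of forced rounds is $F=\widetilde O(\gamma^2K^2Nd^2)$. In unforced rounds every $\omega_t(a)$ is at most $\varepsilon$, and $\sum_t\omega_t(a_t)=\widetilde O(d\sqrt{NT}+Nd)$.*

*Proof.* Each forced play of $a$ has squared norm greater than $\varepsilon^2/\beta^2$ with respect to $(G_a^F)^{-1}$. The potential bound gives $F\le2Nd\beta^2\varepsilon^{-2}\log(1+T)$.

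A forced round ends its epoch. So in every unforced round, the frozen $G_a$ dominates the current $G_a^F$. Hence $\omega_t(a)\le\varepsilon$.

In at most $Nd\log_2(1+T)$ epochs, some $\det G_a$ more than doubles. Each of these contributes at most $H\varepsilon$ to the sum, for a total of $\widetilde O(\sqrt{NdT}+Nd)$.

In all other epochs, frozen widths are at most $\sqrt2$ times the current widths. By Cauchy–Schwarz and the potential bound, these epochs contribute at most $2\beta\sqrt{NdT\log(1+T)}$. ∎

**Proof of Theorem 3.** Let $C^\star$ be an optimal fixed cache, and let $\hat U_t(C)=\max_{a\in C}\hat w_t(a)$.

*Optimism.* On $\mathcal E$, every unforced round has $v_t\le\hat v_t\le v_t+2\omega_t$. Applying (1) to $\hat v_t$ gives

$$\max_a\mu_t(a;C^\star)-\mu_t(a_t;C_t)\le\hat U_t(C^\star)-\hat U_t(C_t)+2\omega_t(a_t).$$

Off $\mathcal E$, the same inequality holds after adding $4$ to the right side. In a forced round, the left side is at most $3$ and $\hat U_t=0$.

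There are at most $T/H+F+1$ epochs, and each epoch boundary costs at most $2\gamma K$. Define

$$Y=\sum_t\big(\hat U_t(C^\star)-\hat U_t(C_t)\big)+\gamma\cdot(\text{number of loads inside epochs}).$$

Then

$$\mathbb E\,\mathrm{Regret}(T)\le\mathbb EY+2\,\mathbb E\!\sum_{t\text{ unforced}}\!\omega_t(a_t)+3F+2\gamma K\Big(\frac TH+F+1\Big)+4\delta T.\tag{4}$$

*Replay.* For a fixed input $w_{1:t}$, let $\psi_t(w_{1:t})$ be the expected loading cost minus reward of $\mathcal A$ in round $t$. This is a deterministic function of the input.

The forced rounds and the epoch boundaries depend only on the contexts. So the history before an epoch determines $\hat w_{1:t}$ for every round $t$ of that epoch. The epoch's random bits are independent of that history. The conditional expectation of the simulated run's cost in round $t$ is therefore $\psi_t(\hat w_{1:t})$.

The variable $Y$ counts these costs, except for the nonnegative simulated loading cost in the first round of each epoch. Hence

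$$\mathbb EY\le\mathbb E\sum_t\big(\hat U_t(C^\star)+\psi_t(\hat w_{1:t})\big).$$

For each realization of $\hat w_{1:T}$, the sum on the right is the expected regret of $\mathcal A$ against $C^\star$ on that *fixed* stream. It is at most $R$ whenever the guarantee for $\mathcal A$ applies, and it never exceeds $T(1+2\gamma K)$.

On $\mathcal E$ we have $\hat w_t\le w_t+2\varepsilon$, and $2\varepsilon\le K^{-1/2}$. So if $w_t$ has at most $q$ positive entries, then $\hat w_t$ is $q$-choice. In both versions of the theorem,

$$\mathbb EY\le R+\delta T(1+2\gamma K)\le R+3.$$

Insert this and Lemma 13 into (4), and use $\gamma KT/H\le\sqrt{NdT}$. ∎

**Proof of Corollary 4.** Part (i) combines Theorem 3 with Theorem 1(i). The upper bound in part (ii) combines Theorem 3 with Theorem 2(i). For $T\ge\gamma^5K^7$, the additive terms are dominated by the main term.

For the lower bound, choose unit vectors $\theta_a\in\mathbb R^d$ with $|\langle\theta_a,\theta_b\rangle|\le1/8$ for all $a\ne b$. Normalized random sign vectors have this property with positive probability once $c'$ is large.

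Represent the request $\{a,b\}$ by the context $x=(\theta_a+\theta_b)/2$, allowing $a=b$. The requested adapters have equal quality, which is at least $7/16$. Every other adapter has quality at most $1/8<7/16-1/4$. The benefit vector is therefore exactly $\frac14\mathbf 1_{\{a,b\}}$.

By (1), a policy's regret is at least one quarter of the regret of its caches in the residency game with loading cost $4\gamma$. This holds even if the policy knows the $\theta_a$. Theorem 2(ii) completes the proof. ∎
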